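# A Sharp κ² Sparsity Threshold for Strongly Convex Cardinality Bound-Constrained Problems with Unknown Scaling and Few Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how close a method with few evaluations can come to the global minimum of a cardinality bound-constrained problem whose $n$ variables have unknown scales. The objective is assumed to satisfy $D/\kappa\preceq\nabla^2f\preceq D$ on $\mathbb R^n$ for an unknown positive diagonal matrix $D$. Only $\kappa$ and a bound on the spread of $D$ are given. A randomized decomposition algorithm with a diagonal quasi-Newton matrix reaches the best $s$-sparse value, to relative accuracy $\varepsilon$ and with high probability, using $\lceil(1+\eta)\kappa^2s\rceil$ nonzeros. With the other parameters fixed, it needs $O(\log n+\log(1/\varepsilon))$ gradient evaluations. The factor $\kappa^2$ is exact: no randomized method with at most $c(\kappa,\eta)\,n/s$ evaluations improves it by more than a factor $1+O(\eta)$, even with exact Hessians. More generally, with $k\ge s$ nonzeros, the best fraction of the optimal decrease that can be guaranteed in this range of budgets is $\min\{1,k/(\kappa^2s)\}$, up to the same factor. The budget $n/s$ is tight up to a logarithm. Indeed, for $s$ large in terms of $\kappa$ and $\eta$, a second algorithm attains the expected fraction $(1-\eta)\min\{1,k/(\kappa s)\}$ with $O((n/s)\log n)$ evaluations.

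## 1 Introduction

Sparse models are often built from variables measured in unrelated units. A change of units maps a box to a box and preserves the number of nonzeros, so it leaves a cardinality bound-constrained problem essentially unchanged. However, it can make the Euclidean condition number arbitrarily large, and the global guarantees of thresholding methods deteriorate with that number.

Diagonal Hessian approximations are the natural remedy. The quasi-Newton penalty decomposition algorithm PDA-QN [1] couples a sparse iterate with an unconstrained one and estimates a diagonal matrix from gradient differences. Its best variant is reported to find approximate global minimizers more efficiently than hard thresholding and support search methods, while its analysis concerns stationarity. This leaves two questions. What global guarantee can a learned diagonal provide? Would better curvature information provide more?

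### 1.1 Problem Definition

For $l\le0\le u$ and an integer $m$, put $C_m:=\{y\in\mathbb R^n\mid l\le y\le u,\ \|y\|_0\le m\}$. The problem is

$$f^*:=\min_{y\in C_s}f(y).\tag{P}$$

We write $g:=\nabla f$ and call $\Delta:=f(0)-f^*$ the **optimal decrease**. A method returns a point $y\in C_k$, where $1\le s\le k\le n$ and $n\ge2$. It is judged by the fraction $(f(0)-f(y))/\Delta$. For $k=s$, this is one minus the accuracy quotient in the experiments of [1], with the origin as the starting point.

The objective is strongly convex, with condition number at most $\kappa$ after an unknown diagonal rescaling. The entries of the corresponding diagonal matrix differ by a factor of at most $\Lambda$, which may be huge (Definition 2.1).

### 1.2 Main Contributions of this Work

#### 1.2.1 Algorithmic Features

The proposed algorithm, RDA-QN, keeps three features of PDA-QN: evaluations at infeasible points, a diagonal built from row norms of secant matrices, and a closed-form sparse subproblem. It differs in three ways:

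(i) The secant steps are Gaussian.

(ii) The nonsparse iterate is a running average of long sparse steps.

(iii) One short sparse step produces the output.

#### 1.2.2 A Sharp Global Guarantee

With logarithmically many gradients in $n$, RDA-QN secures nearly the fraction $\min\{1,k/(\kappa^2s)\}$ of the optimal decrease, whatever $\Lambda$ is (Theorem 4.1). No method using at most a small multiple of $n/s$ evaluations can guarantee appreciably more, even if each evaluation returns all derivatives of $f$ (Theorem 4.2). For this worst-case measure, a randomized diagonal is therefore as good as the exact Hessian.

If the scaling were known, $\kappa^2$ could be replaced by $\kappa$ (Lemma 4.3). Hence not knowing it costs a factor $\kappa$ in sparsity.

#### 1.2.3 Larger Budgets and Necessity of the Ingredients

The table summarizes the results for fixed $\kappa>1$ and $\Lambda\ge\max\{4,\kappa\}$. Factors $1\pm O(\eta)$ are omitted, and $c,C>0$ depend on $\kappa,\Lambda,\eta$.

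| Methods | Evaluations $T$ | Best guaranteed fraction |
|---|---|---|
| first-order, at $k$-sparse points only | $T+1\le cn/s$ | at most $2k/(\Lambda s)$ |
| first-order, deterministic | $T+s+1\le cn$ | at most $2k/(\Lambda s)$ |
| randomized, derivatives of any order | $C\log n\le T\le cn/s-1$ | $\min\{1,k/(\kappa^2s)\}$ |
| randomized, first-order, $s\ge C$ | $T\ge C(n/s)\log n$ | at least $\min\{1,k/(\kappa s)\}$ |

The first two rows (Theorem 4.3) show that a first-order method with few evaluations needs both infeasible points and randomness. The last row (Theorem 5.1) shows where the square disappears.

### 1.3 Paper Organization

Section 2 fixes the model and reviews earlier work. Section 3 describes RDA-QN, and Section 4 states its guarantee and the lower bounds. Section 5 treats larger budgets. All proofs are in the Appendix.

## 2 Preliminaries and Methodological Foundations

### 2.1 Function Class and Oracles

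For a positive diagonal matrix $M$, let $M_i$ be its entries and $\|x\|_M^2:=x^TMx$. The **spread** of a positive vector is its largest entry divided by its smallest one.

**Definition 2.1** For $\kappa\ge1$ and $\Lambda\ge\max\{4,\kappa\}$, the class $\mathcal F(\kappa,\Lambda)$ consists of all $C^2$ functions $f:\mathbb R^n\to\mathbb R$ for which some $D=\operatorname{diag}(d)\succ0$, with $d$ of spread at most $\Lambda$, satisfies

$$D/\kappa\preceq\nabla^2f(x)\preceq D\qquad\text{for all }x\in\mathbb R^n.\tag{1}$$

We put $J:=\lceil\log_2\log_2\Lambda\rceil$.

**Definition 2.2** An oracle is **local** if it gives the same answer at $x$ for any two functions that coincide near $x$ [3]. The **first-order oracle** returns $f(x)$ and $g(x)$.

A method knows $n,s,k,l,u,\kappa,\Lambda$, but not $D$. It may query any point of $\mathbb R^n$ and works in exact arithmetic.

### 2.2 Known Guarantees for Problem (P)

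The analyses of penalty decomposition methods [1, 2, 4, 5] and of the methods of Beck and Eldar [6] and Beck and Hallak [7] establish stationarity conditions.

Global results usually involve a restricted Euclidean condition number $\kappa_E$. Without bounds, hard thresholding reaches $f^*$ with $O(\kappa_E^2s)$ nonzeros [8]. Liu and Foygel Barber [9] and Axiotis and Sviridenko [10] reduced this to $O(\kappa_Es)$. Lin, Mirrokni and Woodruff [11] excluded smaller powers of $\kappa_E$ in polynomial time, under a small-set expansion hypothesis. With bounds, de Vazelhes, Yuan and Gu [12] reach $(1+2\rho)f^*$ for nonnegative $f$, with $O(\kappa_E^2s/\rho^2)$ nonzeros.

These guarantees need curvature bounds only along sparse directions, which is weaker than (1). On $\mathcal F(\kappa,\Lambda)$, however, $\kappa_E$ can be as large as $\kappa\Lambda$.

The closest scale-invariant guarantee concerns forward selection without bounds. Elenberg et al. [13] prove the fraction $1-e^{-k/(\kappa_Es)}$. Since that method is unaffected by scaling, $\kappa_E$ may be replaced by $\kappa$. It solves about $nk$ restricted minimization problems.

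### 2.3 Diagonal Estimation and Other Tools

Random equilibration of matrices is due to Bradley and Murray [14], and random estimation of a diagonal to Bekas, Kokiopoulou and Saad [15]. Section 3.1 adapts both ideas to secant pairs of a nonquadratic function. Learning a diagonal preconditioner without sparsity constraints is studied in [16, 17].

The averaging step of Section 3.2 follows the block Frank–Wolfe method [18]. Its analysis uses the perspective relaxation [19] and Maurey-type random sparsification [20]. The proof of Theorem 5.1 uses the zero-bias identity of Stein's method [21].

Two published facts are used without proof.

**Fact 2.1** [22, Theorems 3.20 and 5.6] Let $v$ be a standard Gaussian vector and let $\varphi$ be $L$-Lipschitz. Then $\operatorname{Var}\varphi(v)\le\mathbb E\|\nabla\varphi(v)\|^2$, and $\mathbb P(\varphi(v)\ge\mathbb E\varphi(v)+t)\le e^{-t^2/(2L^2)}$ for $t>0$.

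**Fact 2.2** (Kashin–Tzafriri; see [23]) There is an absolute constant $C_0$ with the following property. If $U$ has $n$ columns and $1\le s\le n/4$, then some $s$ columns of $U$ form a matrix of spectral norm at most $C_0(\sqrt{s/n}\,\|U\|+\|U\|_F/\sqrt n)$.

## 3 A Randomized Quasi-Newton Decomposition Method

### 3.1 Diagonal Estimations of the Hessian

Given a center $\zeta$ and a positive diagonal matrix $\Gamma$, a **random secant pair** is

$$p=\Gamma v,\qquad q=\tfrac12\big(g(\zeta+p)-g(\zeta-p)\big),\qquad v\sim N(0,I).\tag{2}$$

All pairs are drawn with fresh randomness. The first procedure is accurate when $\Gamma$ roughly matches the unknown scales.

> **Algorithm 1** DIAG$(\zeta,\Gamma,W,\tau,\delta)$
>
> 1. Draw $\lceil8\ln(n/\delta)\rceil$ groups, each of $\lceil96\kappa W/\tau^2\rceil$ pairs (2).
> 2. For each $i$, average $p_iq_i/\Gamma_i^2$ within each group.
> 3. Return $h$, where $h_i$ is a median of these averages divided by $1+\tau/2$.

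The second procedure finds such a $\Gamma$. It iterates the row-norm ratio called LM1 in [1, 2], here with Euclidean norms.

> **Algorithm 2** SCALE$(\tau,\delta)$
>
> 1. Set $\Gamma=I$ and $m=\lceil4\ln(8nJ/\delta)\rceil$.
> 2. Repeat $J$ times:
>    - Draw $m$ pairs (2) with $\zeta=0$. Store the vectors $p$ and $q$ as the columns of $S$ and $Y$.
>    - Set $\Gamma_i=(\|Y_{i:}\|/\|S_{i:}\|)^{-1/2}$ for all $i$.
> 3. Return $h=\mathrm{DIAG}(0,\Gamma,512\kappa^2,\tau,\delta/2)$.

If SCALE returns a nonpositive entry, the calling algorithm stops and outputs $0$.

### 3.2 Main Algorithmic Aspects of the New Approach

For a positive diagonal matrix $M$, the sparse subproblem is

$$P_m(x,M)\in\operatorname*{argmin}_{y\in C_m}\ g(x)^T(y-x)+\tfrac12\|y-x\|_M^2.\tag{3}$$

Its solution is the diagonally weighted form of [1, Lemma 3.1].

**Lemma 3.1** Let $w=x-M^{-1}g(x)$, and let $\bar w$ be the projection of $w$ onto $[l,u]$. A solution of (3) agrees with $\bar w$ at $m$ indices with the largest scores $M_i\bar w_i(2w_i-\bar w_i)$ and vanishes elsewhere.

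> **Algorithm 3** AVG$(A,K,\alpha,\tau,\varepsilon)$
>
> 1. Set $\theta=\tau/K$, $N=\lceil\theta^{-1}\ln(1/\varepsilon)\rceil$ and $x^0=z^0=0$.
> 2. For $t=0,\dots,N-1$, compute $y^t=P_s(x^t,A)$ and set
> $$x^{t+1}=(1-\theta)x^t+\theta y^t,\qquad z^{t+1}=(1-\theta)z^t+\theta\,\mathbf 1_{\operatorname{supp}y^t}.$$
> 3. Return $(x,z)=(\alpha x^N,\alpha z^N)$.

> **Algorithm 4** RDA-QN$(\eta,\varepsilon,\delta)$
>
> 1. Set $\tau=\eta/4$ and $h=\mathrm{SCALE}(\tau,\delta)$.
> 2. Set $A=\operatorname{diag}(h)/\kappa$, $K=\kappa^2/(1-\tau)$ and $\alpha=\min\{1,(1-\tau)k/(Ks)\}$.
> 3. Compute $(x,z)=\mathrm{AVG}(A,K,\alpha,\tau,\varepsilon)$.
> 4. Return $y=P_k(x,KA)$.

RDA-QN uses no function values.

## 4 Convergence and Complexity Analysis

**Assumption 1** $f\in\mathcal F(\kappa,\Lambda)$, $\eta,\varepsilon,\delta\in(0,1)$ and $\tau\in(0,1/4]$.

This assumption is in force from now on.

### 4.1 Global Guarantee

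**Lemma 4.1** Suppose that $(\Gamma_i^2d_i)_i$ has spread at most $W$, and let $c_i:=\mathbb E\,\partial_{ii}f(\zeta+\Gamma v)$. With probability at least $1-\delta$, DIAG returns $h$ with $(1-\tau)c\le h\le c$.

**Lemma 4.2** SCALE uses $O((J+\kappa^3\tau^{-2})\log(nJ/\delta))$ gradients. With probability at least $1-\delta$, its output satisfies $(1-\tau)c\le h\le c$, where $c$ is the diagonal of an average of Hessians of $f$. In that case,

$$(1-\tau)\,d/\kappa\le h\le d.\tag{4}$$

**Lemma 4.3** Let $A$ be positive diagonal with $A\preceq\nabla^2f\preceq KA$ on $\mathbb R^n$, and let $\alpha\in(0,1]$. The output $(x,z)$ of AVG has the following properties.

(i) We have $z\in[0,1]^n$, $\sum_iz_i\le\alpha s$ and $l_iz_i\le x_i\le u_iz_i$. Put $V_i:=A_ix_i^2(1/z_i-1)$, with $V_i:=0$ if $z_i=0$, and $V:=\sum_iV_i$. Then

$$f(x)+\tfrac{1-\tau}2V\le f(0)-\alpha(1-\varepsilon)\Delta.\tag{5}$$

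(ii) If $\alpha Ks\le(1-\tau)k$, then $y=P_k(x,KA)$ satisfies $f(0)-f(y)\ge\alpha(1-\varepsilon)\Delta$.

With a known $D$, one could take $A=D/\kappa$ and $K=\kappa$. The estimate (4) only gives $K\approx\kappa^2$.

**Theorem 4.1** With probability at least $1-\delta$, RDA-QN returns $y\in C_k$ with

$$f(0)-f(y)\ \ge\ (1-\varepsilon)\min\Big\{1,\frac{k}{(1+\eta)\kappa^2s}\Big\}\,\Delta .$$

In particular, $f(y)\le f^*+\varepsilon\Delta$ if $k\ge(1+\eta)\kappa^2s$. The number of gradient evaluations is

$$O\Big(\Big(J+\frac{\kappa^3}{\eta^2}\Big)\log\frac{nJ}\delta+\frac{\kappa^2}\eta\log\frac1\varepsilon\Big).$$

### 4.2 Matching Lower Bound

The next theorem shows that no better estimator can avoid the square.

**Theorem 4.2** There is an absolute constant $c_1>0$ with the following property. Let the box be $[-1,1]^n$. Consider any randomized method that makes at most $T$ calls to a local oracle and returns $y\in C_k$, where

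$$T+1\le c_1\,\eta^5\kappa^{-10}\,n/s.\tag{6}$$

Then some $f\in\mathcal F(\kappa,\Lambda)$ has $\Delta>0$ and

$$\mathbb E\,\big(f(0)-f(y)\big)_+\le(1+\eta)\frac{k}{\kappa^2s}\,\Delta .$$

In the construction, all variables have curvature $1$ near the origin. Further out, the curvature falls to about $1/\kappa$ for $s$ hidden variables and rises to about $\kappa$ for the others. Both behaviors are consistent with (1), and their payoffs differ by a factor of about $\kappa^2$. A cutoff prevents one query from testing many variables.

For a given oracle, let $\mathcal R(T)$ be the best guaranteed fraction. That is, $\mathcal R(T)$ is the supremum over methods with $T$ calls of the infimum of $\mathbb E(f(0)-f(y))_+/\Delta$ over all boxes and all $f\in\mathcal F(\kappa,\Lambda)$ with $\Delta>0$.

**Corollary 4.1** There is an absolute constant $C_1$ such that the following holds for every local oracle that supplies at least the gradient. If $T\ge C_1(J+\kappa^3\eta^{-2})\log(nJ/\eta)$ and (6) holds, then

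$$(1-3\eta)\min\Big\{1,\frac k{\kappa^2s}\Big\}\le\mathcal R(T)\le(1+\eta)\min\Big\{1,\frac k{\kappa^2s}\Big\}.$$

### 4.3 Necessity of Infeasible Points and Randomness

**Theorem 4.3** Let the box be $[-1,1]^n$, and consider a method that makes at most $T$ first-order calls and returns $y\in C_k$. Suppose that one of the following holds.

(i) The method, possibly randomized, queries only points with at most $k$ nonzeros, and $T+1\le n/(\Lambda s)$.

(ii) The method is deterministic, $\kappa>1$, and $T+s+1\le c_2\big(\frac{\kappa-1}{\kappa+1}\big)^2n/\Lambda^2$, where $c_2>0$ is a suitable absolute constant.

Then some quadratic $f\in\mathcal F(\kappa,\Lambda)$ has $\Delta>0$ and $\mathbb E(f(0)-f(y))_+\le\frac{2k}{\Lambda s}\Delta$.

Case (i) covers hard thresholding and feasible support searches. Case (ii) covers PDA-QN with any of its deterministic diagonal updates.

## 5 An Enhancement for Larger Budgets

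With about $n/s$ evaluations, a method can measure curvature where its candidate solutions lie. The next algorithm rounds the averaged point at random and raises $h$ wherever the rounding meets unexpected curvature. A round can be poor in expectation only if it raises many entries of $h$ in expectation, and each entry can be raised substantially only a few times.

> **Algorithm 5** RDA-QN with curvature updates
>
> 1. Replace $k$ by $\min\{k,\lceil\kappa s\rceil\}$ and set
> $$\tau=\frac\eta{16},\quad K=\frac{\kappa^2}{1-\tau},\quad b=\frac\kappa{(1-\tau)^5},\quad\alpha=\min\Big\{1,\frac{(1-3\tau)k}{bs}\Big\},$$
> $$R=\Big\lceil\frac{4\kappa^2n}{\tau^6k}\Big\rceil,\qquad\delta=\frac\tau{6\kappa^3(R+1)}.$$
> 2. Compute $h=\mathrm{SCALE}(\tau,\delta)$ and record $0$ as a candidate.
> 3. Perform $R$ rounds of the following steps.
>
>    (a) Compute $(x,z)=\mathrm{AVG}(\operatorname{diag}(h)/\kappa,K,\alpha,\tau,\tau)$, with $V_i,V$ as in Lemma 4.3. If $V=0$, record $y=x$ and end the round.
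>
>    (b) Put $\pi_i=bz_i+\tau kV_i/V$. If $x_i=0$ or $(1+\tau)\pi_i\ge1$, set $y_i=x_i$. Otherwise, set $y_i=U_ix_i/\pi_i$. The $U_i$ are independent: $U_i=1$ with probability $(1-\tau)\pi_i$, $U_i$ is uniform on $(0,1)$ with probability $2\tau\pi_i$, and $U_i=0$ otherwise.
>
>    (c) Record $y$ if $\|y\|_0\le k$.
>
>    (d) Draw $t\in[0,1]$ with density $2t$. Set $\zeta=x+t(y-x)$ and $\Gamma_i^2=\tau V/(4\kappa nh_i)$.
>
>    (e) Replace $h$ by the entrywise maximum of $h$ and $\mathrm{DIAG}(\zeta,\Gamma,2\kappa,\tau,\delta)$.
> 4. Return the recorded candidate with the least value of $f$.

**Theorem 5.1** Let $s\ge4\kappa^2(16/\eta)^3$. Algorithm 5 returns $y\in C_k$ with

$$\mathbb E\big(f(0)-f(y)\big)\ge(1-\eta)\min\Big\{1,\frac k{\kappa s}\Big\}\,\Delta .$$

It uses $\operatorname{poly}(\kappa,1/\eta)\,(n/s+J)\log(nJ)$ first-order calls. If $f$ is quadratic, the same guarantee holds with $R=1$, and hence with $\operatorname{poly}(\kappa,1/\eta)\,J\log(nJ)$ calls.

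Thus, for such $s$ and fixed $\kappa>1$, $\Lambda$ and small $\eta$, the range (6) cannot be extended by more than a logarithmic factor. The quadratic case shows that the square is caused by curvature that varies from point to point.

## 6 Conclusion

For objectives satisfying (1) with unknown $D$, the sparsity factor needed to match the optimum of (P) is $\kappa^2$ for all budgets from order $\log n$ to order $n/s$. A randomized diagonal secant method attains this factor, and exact Hessians do not improve it. For large $s$, order $(n/s)\log n$ evaluations give nearly the whole optimal decrease with the factor $\kappa$.

The results require global Hessian bounds and exact arithmetic. They do not cover nonconvex objectives or objectives with only restricted curvature. The powers of $\kappa$ in the evaluation counts have not been optimized, and the algorithms have not been tested numerically.

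## 7 Appendix

### 7.1 Proof of Lemma 3.1

Up to a constant, twice the objective of (3) is $\sum_iM_i(y_i-w_i)^2$. If index $i$ is allowed in the support, its best value is $\bar w_i$. Compared with $y_i=0$, this saves $M_i\bar w_i(2w_i-\bar w_i)$, which is nonnegative because $0\in[l_i,u_i]$. Taking the $m$ largest savings is optimal. □

### 7.2 Proof of Lemma 4.1

Put $e_i=\Gamma_i^2d_i$ and $\bar e=\max_ie_i$. For a pair (2), let $Z(v)=\Gamma q$. This map is odd, so $\mathbb EZ=0$. Its Jacobian is

$$B(v)=\tfrac12\Gamma\big(\nabla^2f(\zeta+\Gamma v)+\nabla^2f(\zeta-\Gamma v)\big)\Gamma ,$$

and (1) gives $\operatorname{diag}(e)/\kappa\preceq B\preceq\operatorname{diag}(e)$. Therefore

$$\partial_iZ_i=B_{ii}\ge e_i/\kappa,\qquad\|\nabla Z_i\|^2=(B^2)_{ii}\le\bar eB_{ii}\le\bar ee_i.\tag{7}$$

Gaussian integration by parts gives $\mathbb E[v_iZ_i]=\mathbb EB_{ii}=\Gamma_i^2c_i=:a_i$, and $a_i\ge e_i/\kappa$. It also gives

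$$\mathbb E[v_i^2Z_i^2]=\mathbb EZ_i^2+2\mathbb E[v_iZ_i\partial_iZ_i]\le\mathbb EZ_i^2+\tfrac12\mathbb E[v_i^2Z_i^2]+2\mathbb E(\partial_iZ_i)^2 .$$

By Fact 2.1 and (7),

$$\mathbb E[v_i^2Z_i^2]\le6\,\mathbb E\|\nabla Z_i\|^2\le6\bar ea_i\le6\kappa Wa_i^2 .$$

Hence $p_iq_i/\Gamma_i^2=v_iZ_i/\Gamma_i^2$ has mean $c_i$ and variance at most $6\kappa Wc_i^2$.

By Chebyshev's inequality, a group average misses $c_i$ by more than $\tau c_i/2$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\delta/n$. A union bound and $(1-\tau/2)/(1+\tau/2)\ge1-\tau$ finish the proof. □

### 7.3 Proof of Lemma 4.2

Consider one repetition, conditionally on the earlier ones, with the notation of Section 7.2. Let $v_{i:},Z_{i:}\in\mathbb R^m$ collect the $i$th components of the $m$ samples. The update replaces $e_i$ by

$$e_i'=e_i\,\|v_{i:}\|/\|Z_{i:}\|.$$

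We claim that, except with probability $4e^{-m/4}$,

$$\frac{\sqrt m}2\le\|v_{i:}\|\le2\sqrt m,\qquad\frac{e_i\sqrt m}{2\kappa}\le\|Z_{i:}\|\le2\sqrt{m\bar ee_i}.\tag{8}$$

*Upper bounds.* By (7) and Fact 2.1, $\|Z_{i:}\|$ is a $\sqrt{\bar ee_i}$-Lipschitz function of the samples, with mean at most $\sqrt{m\bar ee_i}$. Its upper bound thus fails with probability at most $e^{-m/2}$. The same argument applies to $\|v_{i:}\|$.

*Lower bounds.* For fixed $w\in\mathbb R^m$, we have $\mathbb E\exp(-\frac32\|v_{i:}-w\|^2)\le2^{-m}$. Hence

$$\mathbb P\big(\|v_{i:}-w\|<\sqrt m/2\big)\le e^{3m/8}2^{-m}\le e^{-m/4}.$$

The choice $w=0$ handles $\|v_{i:}\|$. Next, condition on all components of the samples other than the $i$th. By (7), each sample of $Z_i$ increases in $v_i$ with slope at least $e_i/\kappa$, so it has a unique zero. If $w$ lists these zeros, then $\|Z_{i:}\|\ge(e_i/\kappa)\|v_{i:}-w\|$. This proves the claim.

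When (8) holds for all $i$, we obtain $\frac14\sqrt{e_i/\bar e}\le e_i'\le4\kappa$. So the spread changes from $W$ to some $W'\le16\kappa\sqrt W$, that is,

$$\frac{W'}{256\kappa^2}\le\Big(\frac W{256\kappa^2}\Big)^{1/2}.$$

Initially $W\le\Lambda$. After $J$ repetitions, the spread is at most $256\kappa^2\Lambda^{2^{-J}}\le512\kappa^2$. The total failure probability is at most $4nJe^{-m/4}\le\delta/2$.

Lemma 4.1 now applies, and $d_i/\kappa\le c_i\le d_i$ gives (4). The evaluation count follows from the sample sizes. □

### 7.4 Proof of Lemma 4.3

(i) For a finitely supported probability measure $\nu$ on $C_s$ with mean $x_\nu$, define

$$\operatorname{var}(\nu)=\mathbb E_{w\sim\nu}\|w-x_\nu\|_A^2,\qquad\Phi(\nu)=f(x_\nu)+\tfrac{1-\tau}2\operatorname{var}(\nu).$$

Write $[y]$ for the point mass at $y$. Let $\nu_0=[0]$ and $\nu_{t+1}=(1-\theta)\nu_t+\theta[y^t]$, so that $\nu_t$ has mean $x^t$. With $r=y^t-x^t$ and $\theta K=\tau$,

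$$\operatorname{var}(\nu_{t+1})=(1-\theta)\operatorname{var}(\nu_t)+\theta(1-\theta)\|r\|_A^2,$$

$$f(x^{t+1})\le f(x^t)+\theta g(x^t)^Tr+\tfrac{\theta\tau}2\|r\|_A^2 .$$

Consequently,

$$\Phi(\nu_{t+1})\le(1-\theta)\Phi(\nu_t)+\theta\Big(f(x^t)+g(x^t)^Tr+\tfrac12\|r\|_A^2\Big).$$

The expression in parentheses is the minimum over $C_s$ of a minorant of $f$, so it is at most $f^*$. Thus $\Phi(\nu_N)\le f^*+(1-\theta)^N\Delta\le f(0)-(1-\varepsilon)\Delta$.

The function $f-\frac{1-\tau}2\|\cdot\|_A^2$ is convex, and $\mathbb E_\nu\|w\|_A^2$ is linear in $\nu$. Hence $\Phi$ is convex in $\nu$. For $\nu=\alpha\nu_N+(1-\alpha)[0]$, this gives

$$\Phi(\nu)\le f(0)-\alpha(1-\varepsilon)\Delta .$$

This measure has mean $x$, and $z_i=\mathbb P_\nu(w_i\ne0)$. The constraints on $(x,z)$ follow. The Cauchy–Schwarz inequality gives $x_i^2\le z_i\mathbb E_\nu w_i^2$, so $V\le\operatorname{var}(\nu)$. This proves (5).

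(ii) Put $K'=K/(1-\tau)$ and $\pi_i=\min\{1,K'z_i\}$. Then $\sum_i\pi_i\le k$. The polytope $\{\pi\in[0,1]^n\mid\sum_i\pi_i\le k\}$ has integral vertices. So there is a random set of at most $k$ indices that contains each $i$ with probability $\pi_i$.

Let $\tilde y_i=x_i/\pi_i$ on this set and $\tilde y_i=0$ elsewhere. Since $\pi_i\ge z_i$, we have $\tilde y\in C_k$. Moreover, $\mathbb E\tilde y=x$ and

$$\mathbb E\|\tilde y-x\|_{KA}^2=(1-\tau)\sum_{i:\,0<\pi_i<1}A_ix_i^2\Big(\frac1{z_i}-K'\Big)\le(1-\tau)V .$$

The point $y$ minimizes the majorant $f(x)+g(x)^T(\cdot-x)+\frac12\|\cdot-x\|_{KA}^2$ over $C_k$. Comparing with $\tilde y$ gives $f(y)\le f(x)+\frac{1-\tau}2V$, and (5) applies. □

### 7.5 Proof of Theorem 4.1

On the event (4),

$$A\preceq D/\kappa\preceq\nabla^2f\preceq D\preceq KA .$$

Hence Lemma 4.3(ii) applies with $\alpha=\min\{1,(1-\tau)^2k/(\kappa^2s)\}$. It remains to note that $(1-\eta/4)^{-2}\le1+\eta$. The algorithm uses the gradients of SCALE and $N+1$ further ones. □

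### 7.6 Proof of Theorem 4.2

If $\kappa^2\le1+\eta$, take $f(x)=\frac12\|x\|^2-\sum_ix_i$. Then $\Delta=s/2$, and no point of $C_k$ gains more than $k/2$.

So assume $\kappa^2>1+\eta$, and put

$$\tau=\frac\eta{16},\qquad r=\kappa\,\frac{1-\tau}{1+\tau},\qquad\gamma=\frac\tau{5r^2},\qquad\varrho=\frac{16r^2\sqrt k}\tau .$$

Since $\big(\frac{1+\tau}{1-\tau}\big)^3\le1+\eta/2$, we have $r>1$.

**Step 1: the functions.** For $E\subseteq[n]$, let

$$G_E(x)=\max\big\{w^Tx-\tfrac12\|w\|^2\ \big|\ w\ge0,\ \operatorname{supp}w\subseteq E,\ \|w\|\le\sqrt k\big\}.$$

As the conjugate of a $1$-strongly convex function, $G_E$ is convex with a $1$-Lipschitz gradient. The gradient is the maximizer, so its norm is at most $\sqrt k$.

Let $\xi$ have independent entries with a common smooth density supported in $[\gamma,2\gamma]$. Put $\tilde G_E(x)=\mathbb E\,G_E(x-\xi)$. This function is smooth, depends only on the variables in $E$, and satisfies

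$$0\preceq\nabla^2\tilde G_E\preceq I,\qquad\|\nabla\tilde G_E\|\le\sqrt k,\qquad0\le\tilde G_E(x)\le\sqrt k\,\|x\|.$$

Let $\omega$ equal $1$ on $[0,1]$ and $0$ on $[2,\infty)$, with $\omega(1+t)=1-10t^3+15t^4-6t^5$ for $t\in[0,1]$. Then $\omega$ is $C^2$, $0\le\omega\le1$, $|\omega'|\le2$ and $|\omega''|\le6$. Put $\chi(x)=\omega(\|x\|/\varrho)$.

For a set $\mathcal L$ of $s$ indices, define

$$\Psi_{\mathcal L}=(r-1)\tilde G_{\mathcal L^c}-(1-1/r)\tilde G_{\mathcal L},\qquad f_{\mathcal L}(x)=-\frac1r\sum_ix_i+\frac12\|x\|^2+\chi(x)\Psi_{\mathcal L}(x).$$

**Step 2: membership in the class.** Let $D_0$ be diagonal, with entries $1$ on $\mathcal L$ and $r$ elsewhere. The matrix $I+\chi\nabla^2\Psi_{\mathcal L}$ is block diagonal. Its eigenvalues lie in $[1/r,1]$ on $\mathcal L$ and in $[1,r]$ on $\mathcal L^c$. Thus it lies between $D_0/r$ and $D_0$.

The remaining part of $\nabla^2f_{\mathcal L}$ is

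$$\nabla\chi\nabla\Psi_{\mathcal L}^T+\nabla\Psi_{\mathcal L}\nabla\chi^T+\Psi_{\mathcal L}\nabla^2\chi .$$

It vanishes unless $\varrho\le\|x\|\le2\varrho$. In that region,

$$\|\nabla\chi\|\le2/\varrho,\quad\|\nabla^2\chi\|\le6/\varrho^2,\quad\|\nabla\Psi_{\mathcal L}\|\le r\sqrt k,\quad|\Psi_{\mathcal L}|\le2r\sqrt k\,\varrho .$$

So its norm is at most $16r\sqrt k/\varrho=\tau/r$. Since $D_0\succeq I$,

$$\frac{1-\tau}rD_0\preceq\nabla^2f_{\mathcal L}\preceq(1+\tau)D_0 .$$

This is (1) with $D=(1+\tau)D_0$, whose spread is at most $r\le\Lambda$.

**Step 3: values on $C_k$.** For $y\in C_k$, we have $\chi(y)=1$ and $\|(y-\xi)_+\|\le\sqrt k$. Therefore $\tilde G_E(y)=\sum_{i\in E}\psi(y_i)$, where $\psi(t)=\frac12\mathbb E(t-\xi_1)_+^2$. This function vanishes for $t\le0$, and

$$t^2/2-2\gamma t\le\psi(t)\le t^2/2\qquad(t\ge0).$$

Thus $f_{\mathcal L}$ is separable on $C_k$, with $f_{\mathcal L}(0)=0$. Negative entries contribute positive amounts. An entry $t\in[0,1]$ outside $\mathcal L$ contributes at least

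$$-\Big(\frac1r+2r\gamma\Big)t+\frac{rt^2}2\ge-\frac{(1+2r^2\gamma)^2}{2r^3}\ge-\frac{1+\tau}{2r^3}.$$

An entry in $\mathcal L$ contributes at least $-t/r+t^2/(2r)\ge-1/(2r)$. At $t=1$, it contributes at most $-1/(2r)+2\gamma\le-(1-\tau)/(2r)$. Consequently,

$$\Delta\ge\frac{(1-\tau)s}{2r},\qquad\big(-f_{\mathcal L}(y)\big)_+\le\frac{(1+\tau)k}{2r^3}+\frac{|\mathcal L\cap\operatorname{supp}y|}{2r}.\tag{9}$$

**Step 4: the information in a query.** Let $E(x)=\{i\mid x_i\ge\gamma\}$ if $\|x\|\le2\varrho$, and $E(x)=\emptyset$ otherwise. Then

$$|E(x)|\le4\varrho^2/\gamma^2\le M:=25600\,\kappa^8\tau^{-4}k .$$

If $\|x\|>2\varrho$, then $\chi$ vanishes near $x$. If $x_i<\gamma$, the maximizer defining $G_E(x'-\xi)$ has $w_i=0$ for all $x'$ near $x$, whether or not $i\in E$. So $f_{\mathcal L}$ near $x$ is determined by $\mathcal L\cap E(x)$, and so is the answer of a local oracle.

**Step 5: counting.** Choose $\mathcal L$ uniformly at random, and fix the random choices of the method. Its run can be simulated by testing indices for membership in $\mathcal L$, one at a time and never twice. At the end, also test the support of the output.

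There are at most $M(T+1)$ tests. Add further ones to reach exactly $\min\{n,\lfloor M(T+1)\rfloor\}$. Given the earlier answers, the rest of $\mathcal L$ is uniform among the untested indices. The answers therefore have the law of sampling without replacement, and

$$\mathbb E\,|\mathcal L\cap\operatorname{supp}y|\le sM(T+1)/n .$$

By (9), the expected fraction, averaged over $\mathcal L$, is at most

$$\Big(\frac{1+\tau}{1-\tau}\Big)^3\frac k{\kappa^2s}+\frac{2M(T+1)}n .$$

The first term is at most $(1+\eta/2)k/(\kappa^2s)$. Under (6), with $c_1$ small enough, the second is at most $(\eta/2)k/(\kappa^2s)$. Some $\mathcal L$ does no better than the average. □

### 7.7 Proof of Corollary 4.1

Theorem 4.1 with $\varepsilon=\delta=\eta$ gives the lower estimate, since $(1-\eta)^2/(1+\eta)\ge1-3\eta$.

An objective whose global minimizer is a nonzero point of $C_s$ shows that $\mathcal R(T)\le1$. Together with Theorem 4.2, this gives the upper estimate. □

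### 7.8 Proof of Theorem 4.3

(i) Choose an $s$-set $\mathcal L$ uniformly. Let $f(x)=\sum_i(d_ix_i^2/2-x_i)$, with $d_i=1$ on $\mathcal L$ and $d_i=\Lambda$ elsewhere. Then $\Delta=s/2$ and

$$(f(0)-f(y))_+\le\frac k{2\Lambda}+\frac{|\mathcal L\cap\operatorname{supp}y|}2 .$$

The answer at $x$ depends only on $\mathcal L\cap\operatorname{supp}x$. As in Step 5 above, $\mathbb E|\mathcal L\cap\operatorname{supp}y|\le sk(T+1)/n\le k/\Lambda$. The claim follows.

(ii) Run the method on $f_0(x)=\frac12\|x\|^2-\Lambda^{-1}\sum_ix_i$. Let $\Pi$ be the orthogonal projector onto the span of its queries and its output $y$, and let $\Pi^\perp=I-\Pi$. Put $\gamma=(\kappa-1)/(\kappa+1)$.

We have $\|\Pi\|_F^2\le T+1$. If $c_2$ is small enough, Fact 2.2 gives an $s$-set $\mathcal L$ whose coordinate projector $P$ satisfies $\|\Pi P\|\le\gamma/(2\Lambda)$. Define

$$D_0=I-(1-1/\Lambda)P,\qquad H=I-(1-1/\Lambda)\Pi^\perp P\,\Pi^\perp .$$

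Since $P-\Pi^\perp P\Pi^\perp=P\Pi+\Pi P\Pi^\perp$, we get $\|H-D_0\|\le\gamma/\Lambda$. Hence $(1-\gamma)D_0\preceq H\preceq(1+\gamma)D_0$. It follows that

$$f(x)=\tfrac12x^THx-\Lambda^{-1}\sum_ix_i$$

belongs to $\mathcal F(\kappa,\Lambda)$.

Because $H\Pi=\Pi$, the values and gradients of $f$ and $f_0$ agree at all queries and at $y$. So the method returns the same $y$ on $f$, and $f(0)-f(y)\le k/(2\Lambda^2)$. On the other hand, $\Delta\ge-f(\frac12\mathbf 1_{\mathcal L})\ge s/(4\Lambda)$. □

### 7.9 Proof of Theorem 5.1

Reducing $k$ in Step 1 does not change $\mu:=\min\{1,k/(\kappa s)\}$. Note that $\alpha\ge(1-8\tau)\mu\ge1/(2\kappa)$.

We first analyze an **ideal run**. In it, an output of SCALE that violates Lemma 4.2 is replaced by $d$. An output of DIAG that violates Lemma 4.1 is replaced by the exact vector $c$. Then (4) holds throughout. Consequently, $(\Gamma_i^2d_i)_i$ has spread at most $2\kappa$ in every round, and Lemma 4.3(i) applies. The actual and ideal runs coincide except with probability $(R+1)\delta=\tau/(6\kappa^3)$.

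**Step 1: the rounding.** Fix a round with $V>0$ and condition on the past. Call $i$ *rounded* if $y_i=U_iw_i$, where $w_i:=x_i/\pi_i$. Since $\pi_i\ge z_i$, the point $y$ lies in the box. Also, $\mathbb EU_i=\pi_i$ and $\mathbb EU_i^2\le\pi_i$, so $\mathbb Ey=x$.

For rounded $i$, the relations $h_i=\kappa A_i$ and $\pi_i\ge bz_i$ give

$$h_i\operatorname{Var}y_i\le h_ix_i^2(1/\pi_i-1)\le(1-\tau)^5V_i.\tag{10}$$

Using $\pi_i\ge\tau kV_i/V$ and $1-\pi_i\ge\tau/2$, we also obtain

$$h_iw_i^2=\frac{h_ix_i^2(1/\pi_i-1)}{\pi_i(1-\pi_i)}\le\frac{2V}{\tau^2k}.\tag{11}$$

**Step 2: the cost of rounding.** Let $F(\cdot)=\mathbb Ef(\cdot+\Gamma v)$. By convexity, (1) and (4),

$$f\le F\le f+\tfrac12\sum_i\Gamma_i^2d_i\le f+\tau V/4.\tag{12}$$

The vector estimated in Step 3(e) of the algorithm has entries $c_i=\partial_{ii}F(\zeta)$.

For rounded $i$, put $m_i(a)=\mathbb E[(U_i-\pi_i)\mathbf 1_{U_i>a}]$, which lies in $[0,\pi_i]$. For every $C^1$ function $\varphi$, Fubini's theorem gives

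$$\mathbb E[(U_i-\pi_i)\varphi(U_i)]=\int_0^1m_i(a)\varphi'(a)\,da.\tag{13}$$

Define $Q_i=w_i^2m_i(U_i)/(2\tau\pi_i)$ if $i$ is rounded and $0<U_i<1$, and $Q_i=0$ otherwise. On $(0,1)$, the variable $U_i$ has density $2\tau\pi_i$. Hence (13) with $\varphi(a)=a$ shows that $\mathbb EQ_i=\operatorname{Var}y_i$. Also, $0\le Q_i\le w_i^2/(2\tau)$ for rounded $i$.

Apply (13) to each coordinate, with the other coordinates fixed. This gives

$$\begin{aligned}\mathbb EF(y)-F(x)&=\int_0^1\sum_i\mathbb E\big[(y_i-x_i)\,\partial_iF(x+t(y-x))\big]\,dt\\&=\int_0^1t\sum_i\mathbb E\big[Q_i\,\partial_{ii}F(x+t(y-x))\big]\,dt=\frac12\,\mathbb E\sum_iQ_ic_i .\end{aligned}$$

Call $i$ *surprising* if $c_i>h_i/(1-\tau)^2$, and let $B$ count the surprising indices. Always $c_i\le d_i\le2\kappa h_i$. Using (10) for the other indices and (11) for the surprising ones,

$$\mathbb EF(y)-F(x)\le\frac{(1-\tau)^3}2V+\frac{\kappa V}{\tau^3k}\,\mathbb EB.$$

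Call the round *good* if $\mathbb E[B\mid\text{past}]\le\tau^4k/(4\kappa)$. We have $(1-\tau)^3+\tau\le1-\tau$. So in a good round, (12) and (5) give

$$\mathbb Ef(y)\le f(x)+\tfrac{1-\tau}2V\le f(0)-\alpha(1-\tau)\Delta.\tag{14}$$

If $V=0$, then $z_i=1$ on the support of $x$, so $y=x\in C_s$. Such a round satisfies (14), and we count it as good, with $B=0$.

**Step 3: discarding points with too many nonzeros.** Every $y$ in the box satisfies

$$f(0)-f(y)\le\kappa\,\lceil\|y\|_0/s\rceil\,\Delta.\tag{15}$$

Indeed, (1) bounds the left side by $\kappa\big(-g(0)^T(y/\kappa)-\frac12\|y/\kappa\|_D^2\big)$. Split $y/\kappa$ into $\lceil\|y\|_0/s\rceil$ points of $C_s$ with disjoint supports. By (1), each contributes at most $\Delta$ to the bracket.

For $V>0$, the count $X=\|y\|_0$ is a sum of independent indicators. Its mean is at most

$$(1+\tau)\sum_i\pi_i\le(1+\tau)(1-2\tau)k\le(1-\tau)k ,$$

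so its variance is at most $k$. On the event $X>k$, we have $X-\mathbb EX\ge\tau X\ge\tau k$, and hence $X\le(X-\mathbb EX)^2/(\tau^2k)$. Therefore $\mathbb E[X\mathbf 1_{X>k}]\le\tau^{-2}$.

By (15) and $k\ge s$, discarding these outcomes loses at most $2\kappa\Delta/(\tau^2s)$ in expectation. This is at most $\tau\alpha\Delta$ by the assumption on $s$. So every good round satisfies

$$\mathbb E\big[(f(0)-f(y))\mathbf 1_{X\le k}\mid\text{past}\big]\ge(1-2\tau)\alpha\Delta.\tag{16}$$

**Step 4: most rounds are good.** When $i$ is surprising, the update multiplies $h_i$ by more than $1/(1-\tau)$. By (4), this happens at most $1+(\ln\kappa)/\tau\le\kappa/\tau$ times for each $i$. Hence the values of $B$ sum to at most $n\kappa/\tau$ over all rounds. The expected number of rounds that are not good is therefore at most $4\kappa^2n/(\tau^5k)\le\tau R$.

The best candidate has a nonnegative decrease, which is at least that of every recorded point. Averaging (16) over the rounds shows that the ideal run gains at least $(1-\tau)(1-2\tau)\alpha\Delta$ in expectation.

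By (15) and $k\le\lceil\kappa s\rceil$, the ideal run never gains more than $3\kappa^2\Delta$. The actual run never has a negative gain. Passing to the actual run thus loses at most $\tau\Delta/(2\kappa)\le\tau\alpha\Delta$. Its expected gain is at least

$$(1-4\tau)\alpha\Delta\ge(1-12\tau)\mu\Delta\ge(1-\eta)\mu\Delta .$$

There are $\operatorname{poly}(\kappa,1/\eta)\,n/s$ rounds, each with $\operatorname{poly}(\kappa,1/\eta)\log n$ calls. Lemma 4.2 accounts for the remaining calls.

Finally, if $f$ is quadratic, then $c$ is always the diagonal of its Hessian. By Lemma 4.2, $h\ge(1-\tau)c$ from the start of the ideal run. No index is surprising, so one round suffices. □

## References

[1] Manuscript introducing PDA-QN, an improved quasi-Newton penalty decomposition algorithm for cardinality bound-constrained optimization (the starting point of the present work).

[2] A. Mousavi, M. Kimiaei, S. Babaie-Kafaki, V. Kungurtsev. A safeguarded quasi-Newton penalty decomposition method for minimization over sparse symmetric sets. arXiv:2601.12383, 2026.

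[3] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[4] Z. Lu, Y. Zhang. Sparse approximation via penalty decomposition methods. *SIAM J. Optim.* 23, 2013.

[5] M. Lapucci, T. Levato, M. Sciandrone. Convergent inexact penalty decomposition methods for cardinality-constrained problems. *J. Optim. Theory Appl.* 188, 2021.

[6] A. Beck, Y. C. Eldar. Sparsity constrained nonlinear optimization: optimality conditions and algorithms. *SIAM J. Optim.* 23, 2013.

[7] A. Beck, N. Hallak. On the minimization over sparse symmetric sets: projections, optimality conditions, and algorithms. *Math. Oper. Res.* 41, 2016.

[8] P. Jain, A. Tewari, P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. NeurIPS, 2014.

[9] H. Liu, R. Foygel Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. *Inf. Inference* 9, 2020.

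[10] K. Axiotis, M. Sviridenko. Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime. ICML, 2022.

[11] H. Lin, V. Mirrokni, D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[12] W. de Vazelhes, X.-T. Yuan, B. Gu. Optimization over sparse support-preserving sets: two-step projection with global optimality guarantees. ICML, 2025.

[13] E. R. Elenberg, R. Khanna, A. G. Dimakis, S. Negahban. Restricted strong convexity implies weak submodularity. *Ann. Statist.* 46, 2018.

[14] A. M. Bradley, W. Murray. Matrix-free approximate equilibration. Preprint, 2011.

[15] C. Bekas, E. Kokiopoulou, Y. Saad. An estimator for the diagonal of a matrix. *Appl. Numer. Math.* 57, 2007.

[16] F. Kunstner, V. S. Portella, M. Schmidt, N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. NeurIPS, 2023.

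[17] A. Tyurin, Q. Pham, V. Khrulkov, I. Oseledets. LongTails: automated research in optimization. arXiv:2611.13872, 2026.

[18] Z. Allen-Zhu, E. Hazan, W. Hu, Y. Li. Linear convergence of a Frank–Wolfe type algorithm over trace-norm balls. NeurIPS, 2017.

[19] A. Frangioni, C. Gentile. Perspective cuts for a class of convex 0–1 mixed integer programs. *Math. Program.* 106, 2006.

[20] S. Shalev-Shwartz, N. Srebro, T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.* 20, 2010.

[21] L. Goldstein, G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.* 7, 1997.

[22] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[23] P. Youssef. A note on column subset selection. *Int. Math. Res. Not.*, 2014.
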